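# Budgeted Sample Average Approximation for Multi-stage Stochastic Optimization with Zero Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scenarios a convex $T$-stage stochastic optimization problem requires when nothing is assumed beyond feasibility, compact decision sets and integrable costs. In particular, we assume no relatively complete recourse, no dual multipliers, and no Lipschitz or variance bounds. We show that only feasibility costs scenarios. A budgeted sample average approximation on a tree with $N$ children per node yields a randomized policy whose expected cost is at most the optimal value, for every $N$. Each of its decisions is exactly feasible for a state within root-mean-square distance $\mathcal O(1/\sqrt N)$ of the actual state, and the constant depends only on the diameters of the decision sets. Hence $\mathcal O(\gamma^{-2(T-1)})$ scenarios suffice for infeasibility $\gamma$, and $\mathcal O(\gamma^{-2})$ observations per stage suffice if the stages are independent. We also give a one-pass first-order variant whose complexity depends only logarithmically on the optimality tolerance. Finally, we show that for fixed $T$ neither the number of scenarios nor the branching at any single stage can be reduced by more than a constant factor.

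## 1 Introduction

In multi-stage stochastic optimization, decisions alternate with observations, and each decision restricts the choices available in the next period. We study problems of the form

$$
f^*:=\inf\ \mathbb E\Big[\sum_{t=1}^T h^t(x^t,c^t)\Big]\quad\text{s.t.}\quad A^tx^t-b^t-B^tx^{t-1}\in K^t,\quad x^t\in X^t\ \text{ a.s.},\quad t=1,\dots,T. \tag{1.1}
$$

Here $X^t\subset\mathbb R^{n_t}$ is compact and convex, $K^t$ is a closed convex cone, and $h^t(x,c)$ is convex and continuous in $x$ and measurable in $c$. The data $\xi^t=(A^t,b^t,B^t,c^t)$ are random for $t\ge2$, while $\xi^1$ is deterministic and $B^1=0$. The infimum is over policies, so $x^t$ is a function of $\xi^{[t]}=(\xi^1,\dots,\xi^t)$. Our only standing assumption is that

$$
\text{(1.1) has a feasible policy, and }\ \mathbb E\big[\max_{x\in X^t}|h^t(x,c^t)|\big]<\infty\ \text{ for all } t. \tag{1.2}
$$

The value functions, which may equal $+\infty$, are given by $v^{T+1}=0$ and

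$$
\begin{aligned}
V^t(u,\xi^{[t]})&:=\min\big\{h^t(x,c^t)+v^{t+1}(x,\xi^{[t]}):\ A^tx-b^t-B^tu\in K^t,\ x\in X^t\big\},\\
v^t(u,\xi^{[t-1]})&:=\mathbb E\big[V^t(u,\xi^{[t]})\mid\xi^{[t-1]}\big].
\end{aligned}
$$

The classical sampling method for (1.1) is sample average approximation (SAA), whose sample size estimates involve the dimensions $n_t$ and the Lipschitz constants of the value functions [18]. The dynamic stochastic approximation (DSA) method of Lan and Zhou [8] removes the dependence on dimension; see also the survey [6]. It makes one pass over $\mathcal O(\epsilon^{-2(T-1)})$ scenarios and returns a first-stage decision whose expected optimality gap and expected constraint residual are at most $\epsilon$.

DSA passes approximate dual solutions from each stage to the previous one. It therefore needs finite value functions and solvable dual problems at every state, and its loop lengths are polynomial in the size of the multipliers. The conclusion of [8] raises the problem of estimating these quantities while the method runs. More recently, Zhang and Jaillet [20] showed how to compute the decisions of all stages online, along the realized scenario. They treat coupling constraints through a saddle point model with compact dual sets.

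Multipliers can be large, or fail to exist, for very simple data. For example,

$$
\min\{x_2:\ x_1=u,\ \|x\|_2\le1\}=-\sqrt{1-u^2},\qquad u\in[-1,1]. \tag{1.3}
$$

The multiplier is unbounded as $|u|\to1$, although the cost vector and the constraint matrix have norm one. (The bound in terms of singular values in [8, Section 2.3] omits the normal cone of $X$ and does not apply here.) On the other hand, the accuracy criterion of DSA refers only to costs and residuals. When it is imposed on all stages, it makes sense for every feasible problem. This leads to our question: *how many scenarios does this criterion require under (1.2) alone, and how much of the effort is due to optimality rather than to feasibility?*

The earlier results that we know do not settle this question. For SAA without relatively complete recourse, Chen and Luedtke [2] and Liu [10] bound the probability that no feasible recourse exists. Their bounds depend on the dimension, on the order of a chain structure, or on an interiority assumption. For one-stage problems with almost sure linear constraints, Fercoq et al. [4] obtain an $\mathcal O(\log N/\sqrt N)$ rate for the gap and the root-mean-square residual. They assume bounded gradient variance and a square-integrable multiplier, and both enter the constants. Switching methods such as [7] avoid multipliers, but they treat one-stage problems with bounded subgradients.

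In this paper we introduce a budgeted sample average approximation (BSAA) method. On a tree with $N$ children per node, it produces decisions $x^t$ that are exactly feasible for auxiliary states $u^t\in X^{t-1}$ and satisfy

$$
\mathbb E\Big[\sum_{t=1}^T h^t(x^t,c^t)\Big]\le f^*,\qquad \mathbb E\|u^t-x^{t-1}\|^2\le\frac{48\,\Omega^2}{N},\quad t=2,\dots,T.
$$

Here $\Omega$ depends only on the sets $X^t$. No quantity related to the costs appears in the bound or has to be tuned. To our knowledge, a guarantee of this kind is new even for $T=2$. When the value functions are regular, the same method recovers the $\mathcal O(\epsilon^{-2(T-1)})$ bound of DSA without knowing the multipliers. It also adapts to heavy-tailed multipliers and to Hölder value functions such as (1.3).

Three obstacles have to be overcome. First, a penalty or regularization weight carries the units of cost, and (1.2) supplies no scale for it. We use a constraint, the *budget*, and show that its curvature alone makes the solution stable. Second, stability of decisions says nothing about costs that are not Lipschitz. We control the costs through an identity in distribution. Third, the errors must not compound over the stages. We achieve this by using one budget for the whole tree.

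Several ingredients have precedents. Replace-one stability is due to Bousquet and Elisseeff [1] and Shalev-Shwartz et al. [16], who also showed that plain SAA can fail in high dimension. Liu and Tong [9] used it to obtain dimension-free SAA bounds under moment conditions. Giving every sample its own slack, measured in a joint norm with the decision, recalls the perceptron analysis of Freund and Schapire [5]. Optimistic relaxations of stochastic programs are studied by Royset et al. [15].

The rest of the paper proceeds as follows. Section 2 presents and analyzes BSAA. Section 3 develops a one-pass first-order method. Section 4 proves the lower bounds, and Section 5 concludes.

### 1.1 Notation and terminology

Each $\mathbb R^{n_t}$ carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Constraint residuals are measured in the Euclidean norm, and matrices in the induced norms. Let $\omega_t$ be continuously differentiable and $1$-strongly convex on $X^t$. Fix $x_0^t\in X^t$, and put

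$$
P_t(x,y):=\omega_t(y)-\omega_t(x)-\langle\nabla\omega_t(x),y-x\rangle,\qquad \Omega_t^2:=\max_{x,y\in X^t}P_t(x,y),\qquad \Omega^2:=\sum_{t=1}^{T-1}\Omega_t^2 .
$$

We assume $\Omega>0$. Since $P_t(x,y)\ge\frac12\|x-y\|^2$, the diameter of $X^t$ is at most $\sqrt2\,\Omega_t$.

A *simulator* draws $\xi^{t+1}$ from its conditional law given a history $\xi^{[t]}$. In a *randomized policy*, the stage-$t$ decision is a function of $\xi^{[t]}$ and of simulation randomness that is independent of $\xi^{[T]}$. Expectations are taken over both.

## 2 Budgeted sample average approximation

This section contains the main result. The argument does not use the conic structure, so we give it for general convex stage functions.

### 2.1 Stage functions and relaxed policies

Let $f^t(u,x,\xi^{[t]})\in\mathbb R\cup\{+\infty\}$ be a normal integrand [13, Chapter 14] that is convex in $(u,x)\in X^{t-1}\times X^t$ and bounded below by an integrable function of $\xi^{[t]}$. For $t=1$ the argument $u$ is absent. We assume that

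$$
f^*:=\inf\ \mathbb E\Big[\sum_{t=1}^Tf^t(x^{t-1},x^t,\xi^{[t]})\Big]<\infty ,
$$

where the infimum is over policies. Under (1.2), problem (1.1) has this form: take $f^t=h^t(x,c^t)$ if $A^tx-b^t-B^tu\in K^t$, and $f^t=+\infty$ otherwise.

**Definition 1.** A *$\gamma$-relaxed policy* is a randomized policy that selects $x^1\in X^1$ and, at each stage $t\ge2$, a pair $(u^t,x^t)\in X^{t-1}\times X^t$ with $\mathbb E\|u^t-x^{t-1}\|^2\le\gamma^2$. Its cost is $\mathbb E[\sum_tf^t(u^t,x^t,\xi^{[t]})]$.

For (1.1), a relaxed policy of finite cost satisfies the first-stage constraint exactly. For $t\ge2$ it satisfies

$$
A^tx^t-b^t-B^tx^{t-1}-\delta^t\in K^t\ \text{ a.s.},\qquad \delta^t:=B^t(u^t-x^{t-1}). \tag{2.1}
$$

If $\|B^t\|\le L$, then $\mathbb E\|\delta^t\|\le L\gamma$, which is the feasibility criterion of [8]. Definition 1 has the advantage that it is not affected by rescaling the constraints.

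### 2.2 The BSAA algorithm

The nodes of stage $t$ are the strings $\nu=(i_2,\dots,i_t)\in\mathcal N_t:=\{1,\dots,N\}^{t-1}$. Node $\nu$ has weight $p_\nu:=N^{1-t}$ and parent $\nu^-$. It carries a history $\xi_\nu$ of length $t$ that extends the history of its parent. We write $\iota_t:=(1,\dots,1)\in\mathcal N_t$, so that $\iota_1$ is the root. We consider two sampling schemes.

- **(C) Conditional sampling.** The $N$ children of each node are drawn independently by the simulator. The process $\xi$ is arbitrary.
- **(I) Identical sampling.** The vectors $\xi^2,\dots,\xi^T$ are independent. One i.i.d. list $\xi^t_1,\dots,\xi^t_N$ is drawn for each stage, and $\xi_\nu=(\xi^1,\xi^2_{i_2},\dots,\xi^t_{i_t})$.

Each node $\nu\in\mathcal N_t$ has a decision $x_\nu\in X^t$. If $t\ge2$, it also has its own copy $u_\nu\in X^{t-1}$ of the incoming state. Let $z$ collect all these variables, and define

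$$
F_\nu(z):=p_\nu f^t(u_\nu,x_\nu,\xi_\nu),\qquad R_\nu(z):=p_\nu\Big[\tfrac1NP_t(x_0^t,x_\nu)+\tfrac12\|u_\nu-x_{\nu^-}\|^2\Big].
$$

The first term of $R_\nu$ is omitted when $t=T$, and the second when $t=1$. With $F:=\sum_\nu F_\nu$ and $R:=\sum_\nu R_\nu$, the *budgeted program* is

$$
\min_z\ \{F(z):\ R(z)\le\Omega^2/N\}. \tag{2.2}
$$

Different nodes are coupled only through the budget. Among the minimizers of (2.2) we keep those with the least value of $R$, and among these the one of least Euclidean norm. We call this point *the solution*. It exists and is unique by compactness, lower semicontinuity and convexity. It is measurable in the data, because the set of minimizers of a normal integrand is measurable [13, Theorem 14.37].

> **Algorithm 1 (BSAA).**
>
> *Stage 1.* Draw a tree $\mathcal T_1$ by (C) or (I). Solve (2.2) and set $x^1:=x_{\iota_1}$.
>
> *Stage $t=2,\dots,T$.* Observe $\xi^t$, and obtain $\mathcal T_t$ from $\mathcal T_{t-1}$ as follows.
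> - Under (C), give node $\iota_t$ the observed history $\xi^{[t]}$ and redraw its descendants.
> - Under (I), replace the list entry $\xi_1^t$ by the observed $\xi^t$.
>
> Solve (2.2) on $\mathcal T_t$ and set $(u^t,x^t):=(u_{\iota_t},x_{\iota_t})$.

The whole tree is optimized again at every stage. This includes the variables of past stages and of branches that did not occur. Only the pair at $\iota_t$ is used, so the policy is nonanticipative.

### 2.3 Basic tools: stability of the budgeted program

We first show that the optimal value of (2.2) is at most $f^*$ on average.

**Lemma 1.** *Under either scheme, the solution $z$ satisfies $F(z)<\infty$ a.s. and $\mathbb E[F(z)]\le f^*$.*

*Proof.* Let $\pi$ be a policy of finite expected cost. Put $\hat x_\nu:=\pi^t(\xi_\nu)$ for $\nu\in\mathcal N_t$, and $\hat u_\nu:=\hat x_{\nu^-}$. The weights of each stage sum to one, so $R(\hat z)\le\Omega^2/N$. Hence $F(z)\le F(\hat z)$. Every $\xi_\nu$ with $\nu\in\mathcal N_t$ has the law of $\xi^{[t]}$, so $\mathbb E[F(\hat z)]$ equals the expected cost of $\pi$. Taking the infimum over $\pi$ completes the proof. ∎

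The next result is deterministic and is the key step. It says that changing some subtrees moves their parents by an amount controlled by the budget spent in those subtrees, whatever the costs are.

**Proposition 2.** *Let $t\ge2$, and let $\mathcal S\subseteq\mathcal N_t$ be a set of nodes with distinct parents. Let $\mathcal P$ consist of $\mathcal S$ and all its descendants. Consider two trees whose data agree outside $\mathcal P$, and suppose that their solutions $z$ and $z'$ have finite cost. Put $m:=\sum_{\nu\in\mathcal P}R_\nu(z)$ and $m':=\sum_{\nu\in\mathcal P}R_\nu(z')$. Then*

$$
\sum_{\nu\in\mathcal S}p_\nu\|u'_\nu-x_{\nu^-}\|^2\le24\,(m+m'). \tag{2.3}
$$

*Proof.* Put
$$
D^2:=\sum_{\nu\in\mathcal S}p_\nu\|x'_{\nu^-}-x_{\nu^-}\|^2,\qquad a^2:=2\max\{m,m'\}.
$$
We claim that

$$
D\le(1+\sqrt2)\,a. \tag{2.4}
$$

This suffices. Indeed, $\sum_{\nu\in\mathcal S}p_\nu\|u'_\nu-x'_{\nu^-}\|^2\le2m'\le a^2$. By the triangle inequality, the left side of (2.3) is then at most $(a+D)^2\le(2+\sqrt2)^2a^2\le24(m+m')$.

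Let $\mathcal C$ be the complement of $\mathcal P$, and let $F_{\mathcal C}$ and $R_{\mathcal C}$ be the sums of $F_\nu$ and $R_\nu$ over $\mathcal C$. These functions are the same for both trees and involve only the variables of $\mathcal C$. Since (2.4) is symmetric in the two trees, we may assume that one of the following holds:

- (i) $F_{\mathcal C}(z')<F_{\mathcal C}(z)$;
- (ii) $F_{\mathcal C}(z')=F_{\mathcal C}(z)$ and $R_{\mathcal C}(z')\le R_{\mathcal C}(z)$.

For $s\in(0,1)$, let $z_s$ equal $(1-s)z+sz'$ on $\mathcal C$ and equal $z$ on $\mathcal P$. By convexity, the objective of the first tree satisfies

$$
F(z_s)\le F(z)+s\,[F_{\mathcal C}(z')-F_{\mathcal C}(z)]\le F(z). \tag{2.5}
$$

All terms of $R_{\mathcal C}$ are convex. Since $p_{\nu^-}/N=p_\nu$, they include a separate strongly convex term $p_\nu P_{t-1}(x_0^{t-1},x_{\nu^-})$ for each $\nu\in\mathcal S$. Therefore
$$
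R_{\mathcal C}(z_s)\le(1-s)R_{\mathcal C}(z)+sR_{\mathcal C}(z')-\tfrac12s(1-s)D^2 .
$$
In $\mathcal P$, only the terms $\frac12p_\nu\|u_\nu-x_{\nu^-}\|^2$ with $\nu\in\mathcal S$ change. By the triangle and Cauchy–Schwarz inequalities, their sum increases by at most $saD+\frac12s^2D^2$. Hence

$$
R(z_s)\le R(z)+s\big[R_{\mathcal C}(z')-R_{\mathcal C}(z)-\tfrac12D^2+aD\big]+s^2D^2. \tag{2.6}
$$

If $R(z_s)<R(z)$, then by (2.5) the point $z_s$ would be a minimizer of (2.2) with a smaller value of $R$. This contradicts the choice of $z$. Thus $R(z_s)\ge R(z)$, and letting $s\downarrow0$ in (2.6) gives

$$
\tfrac12D^2-aD\le R_{\mathcal C}(z')-R_{\mathcal C}(z). \tag{2.7}
$$

In case (ii), the right side of (2.7) is nonpositive. In case (i), the budget is tight at $z$. Otherwise $z_s$ would be feasible for small $s$ by (2.6), and strictly cheaper than $z$ by (2.5). It follows that $R_{\mathcal C}(z')\le\Omega^2/N=R_{\mathcal C}(z)+m$.

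In both cases $\frac12D^2-aD\le\frac12a^2$, which implies (2.4). ∎

### 2.4 Convergence analysis for BSAA

We now combine these two results with the symmetry of the sampled tree.

**Theorem 3.** *For every $N\ge1$ and under either sampling scheme, Algorithm 1 satisfies*

$$
\mathbb E\Big[\sum_{t=1}^Tf^t(u^t,x^t,\xi^{[t]})\Big]\le f^*\qquad\text{and}\qquad\mathbb E\|u^t-x^{t-1}\|^2\le\frac{48\,\Omega^2}{N},\quad t=2,\dots,T. \tag{2.8}
$$

*In particular, $N=\lceil48\,\Omega^2/\gamma^2\rceil$ gives a $\gamma$-relaxed policy of cost at most $f^*$.*

*Proof.* We begin with two observations.

First, all the trees $\mathcal T_1,\dots,\mathcal T_T$ have the same law. Node $\iota_{t-1}$ of $\mathcal T_{t-1}$ carries the observed history $\xi^{[t-1]}$. Given $\mathcal T_{t-1}$, the observation $\xi^t$ has its conditional law given that history. So under (C), the subtree at $\iota_t$ is replaced by a conditionally independent copy. Under (I), one list entry is replaced by an independent copy. Neither operation changes the law.

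Second, let $G$ be the group of maps $(i_2,\dots,i_t)\mapsto(\rho_2(i_2),\dots,\rho_t(i_t))$, where $\rho_2,\dots,\rho_T$ are permutations of $\{1,\dots,N\}$. This group acts transitively on each $\mathcal N_t$ and preserves the law of the tree. By uniqueness, permuting the data permutes the solution in the same way.

Let $z^{(t)}$ be the solution on $\mathcal T_t$. The two observations give
$$
\mathbb E\big[f^t(u^t,x^t,\xi^{[t]})\big]=N^{t-1}\,\mathbb E\big[F_{\iota_t}(z^{(1)})\big]=\sum_{\nu\in\mathcal N_t}\mathbb E\big[F_\nu(z^{(1)})\big],
$$
where $F_\nu$ is formed with the data of $\mathcal T_1$. Summing over $t$ and applying Lemma 1 proves the first inequality in (2.8).

Now fix $t\ge2$, and write $z:=z^{(t-1)}$ and $z':=z^{(t)}$. Take $\mathcal S=\{\iota_t\}$ under (C), and $\mathcal S=\{(\nu,1):\nu\in\mathcal N_{t-1}\}$ under (I). In both cases Proposition 2 applies to $\mathcal T_{t-1}$ and $\mathcal T_t$.

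The $N^{t-1}$ subtrees rooted in $\mathcal N_t$ are disjoint, so together they spend at most $\Omega^2/N$ of the budget. By symmetry, each spends at most $N^{1-t}\Omega^2/N$ in expectation. Hence
$$
\mathbb E[m]=\mathbb E[m']\le|\mathcal S|\,N^{1-t}\,\Omega^2/N .
$$

The quantity $\mathbb E\|u'_\nu-x_{\nu^-}\|^2$ is the same for all $\nu\in\mathcal S$. Under (C) this is trivial. Under (I), it holds because permuting the lists of stages $2,\dots,t-1$ preserves the joint law of $(\mathcal T_{t-1},\mathcal T_t)$. For $\nu=\iota_t$ this quantity equals $\mathbb E\|u^t-x^{t-1}\|^2$. Taking expectations in (2.3) and dividing by $|\mathcal S|N^{1-t}$ proves the second inequality. ∎

A slightly infeasible policy can cost less than $f^*$, so it is natural to ask how good $x^1$ is for the original problem. Whenever the value functions have a Hölder modulus, Theorem 3 answers this as well.

**Corollary 4.** *For problem (1.1), suppose that almost surely each $V^t(\cdot,\xi^{[t]})$, $t\ge2$, is finite on $X^{t-1}$ and satisfies*
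$$
|V^t(u,\xi^{[t]})-V^t(u',\xi^{[t]})|\le M_t(\xi^{[t]})\,\|u-u'\|^\theta ,
$$
*where $\theta\in(0,1]$ and $M_t\in L^p$ for some $p>1$. Then the decision $x^1$ of Algorithm 1 is feasible, and*

$$
\mathbb E\big[h^1(x^1,c^1)+v^2(x^1,\xi^1)\big]-f^*\le(\sqrt2\,\Omega)^\theta\Big(\frac{24}{N}\Big)^{\min\{\theta/2,\ 1-1/p\}}\sum_{t=2}^T\|M_t\|_{L^p}.
$$

*Proof.* Since $x^t$ is feasible for the state $u^t$, we have $V^t(u^t,\xi^{[t]})\le h^t(x^t,c^t)+v^{t+1}(x^t,\xi^{[t]})$. By nonanticipativity,

$$
\mathbb E[v^t(x^{t-1},\xi^{[t-1]})]=\mathbb E[V^t(x^{t-1},\xi^{[t]})]\le\mathbb E\big[h^t(x^t,c^t)+v^{t+1}(x^t,\xi^{[t]})+M_t\|u^t-x^{t-1}\|^\theta\big]. \tag{2.9}
$$

Summing over $t\ge2$ and using (2.8), we see that the gap is at most $\sum_t\mathbb E[M_t\|u^t-x^{t-1}\|^\theta]$.

The variable $W:=\|u^t-x^{t-1}\|/(\sqrt2\,\Omega)$ lies in $[0,1]$ and has $\mathbb E W^2\le24/N$. Let $q=p/(p-1)$. Then $(\mathbb EW^{\theta q})^{1/q}$ is at most $(\mathbb EW^2)^{\theta/2}$ if $\theta q\le2$, and at most $(\mathbb EW^2)^{1/q}$ otherwise. Hölder's inequality finishes the proof. ∎

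We close this section with three remarks.

Firstly, under (C) Algorithm 1 draws $N^{T-1}=\mathcal O(\gamma^{-2(T-1)})$ scenarios at the first stage, for fixed $T$. For $N\ge2$, it draws fewer than this in all later stages together.

Secondly, under (I) it uses only $N(T-1)$ observations, although (2.2) still has $N^{T-1}$ leaves. Since $f^t$ may depend on the whole history, this covers every model driven by independent noises through known maps, such as the factor model of [8, Section 5.1].

Thirdly, if the stage problems have multipliers $y_*^t(u)$, then Corollary 4 applies with $\theta=1$ and $M_t=\sup_u\|(B^t)^\top y^t_*(u)\|_*$. Finite unconditional second moments of the $M_t$ then give the $\mathcal O(\epsilon^{-2(T-1)})$ bound of DSA. The algorithm does not use $\theta$, $p$ or $M_t$.

## 3 A one-pass first-order method

BSAA stores the tree and solves (2.2) exactly, whereas DSA makes one pass and takes only simple proximal steps. We show here that these features of DSA can be kept under (1.2). The price is a tolerance $\epsilon$ in the cost, which enters the complexity through a single logarithm.

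Throughout this section we assume $\|A^t\|,\|B^t\|\le L$. Since $K^t$ is a cone, this can be enforced by rescaling each sampled constraint.

### 3.1 The penalized DSA algorithm

We drop the stage index when it is clear, and write
$$
r(u,x):=Ax-b-Bu,\qquad\delta(u,x):=r(u,x)-\Pi_K\,r(u,x),
$$
where $\Pi_K$ is the Euclidean projection onto $K$. By Moreau's decomposition,

$$
\langle\delta(u,x),r(u,x)\rangle=\|\delta(u,x)\|^2,\qquad\langle\delta(u,x),r'\rangle\le0\quad\forall r'\in K. \tag{3.1}
$$

The method applies nested stochastic proximal steps to a quadratic penalty, as [4] does for one stage. The last stage uses Nesterov's acceleration with dual averaging [11, 19]. The penalty $\mu$ is adjusted at the first stage only. It follows a self-tuning rule similar in spirit to AdaHedge [14].

Put $\tau:=4L^2$ and $\Theta:=\tau\sum_{t=1}^T\Omega_t^2$. At a stage $t<T$ with history $\xi^{[t]}$ and incoming state $u$, start from $x_0=x_0^t$ and $g_0=0$. Iteration $k$ is

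$$
\begin{aligned}
&x_k=\operatorname{argmin}_{x\in X^t}\big\{h(x)+\mu_{k-1}[\langle g_{k-1},x\rangle+\tau P_t(x_{k-1},x)]\big\},\qquad\delta_k=\delta(u,x_k),\\
&\text{draw }\xi_k^{t+1}\text{ given }\xi^{[t]},\qquad(\bar\delta_k,S_k)=\mathrm{Node}\big(t+1,(\xi^{[t]},\xi_k^{t+1}),x_k,\mu_k\big),\\
&g_k=A^\top\delta_k-(B_k^{t+1})^\top\bar\delta_k,\qquad s_k=\|\delta_k\|^2+S_k .
\end{aligned} \tag{3.2}
$$

> **Algorithm 2 (penalized DSA).** Input: $N\ge2$, $n\ge1$, $\epsilon>0$.
>
> *First stage.* Run $n$ iterations of (3.2) with $\mu_0=\mu_1=n\epsilon/\Theta$ and
> $$\mu_{k+1}=\mu_k\Big(1-\frac1N+\frac{s_k}{4\Theta}\Big). \tag{3.3}$$
>
> *$\mathrm{Node}(t,\xi^{[t]},u,\mu)$ for $1<t<T$.* Run $N$ iterations of (3.2) with $\mu_k\equiv\mu$. Return the averages $(\bar\delta,S)$ of $(\delta_k,s_k)$.
>
> *$\mathrm{Node}(T,\xi^{[T]},u,\mu)$.* Let $J=\lceil\sqrt N\rceil$, $\alpha_j=2/(j+1)$ and $w_0=\bar x_0=x_0^T$. For $j=1,\dots,J$, set
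> $$\begin{aligned}d_j&=\delta\big(u,(1-\alpha_j)\bar x_{j-1}+\alpha_jw_{j-1}\big),\\ w_j&=\operatorname{argmin}_{x\in X^T}\big\{h(x)+\mu[\langle A^\top d_j,x\rangle+\tfrac{2L^2}{j}P_T(w_{j-1},x)]\big\},\\ \bar x_j&=(1-\alpha_j)\bar x_{j-1}+\alpha_jw_j.\end{aligned}$$
> Return $\bar\delta=\sum_jjd_j/\sum_jj$ and $S=\|\delta(u,\bar x_J)\|^2$.

The algorithm defines a randomized policy. At stage 1, draw $k$ uniformly from $\{1,\dots,n\}$ and run the first-stage loop until $x_k$ is available. Set $x^1=x_k$ and $\mu=\mu_k$. At a stage $1<t<T$, start $\mathrm{Node}(t,\xi^{[t]},x^{t-1},\mu)$ on the observed history, and let $x^t$ be its iterate with a uniformly random index in $\{1,\dots,N\}$. At stage $T$, run $\mathrm{Node}(T,\xi^{[T]},x^{T-1},\mu)$ and set $x^T=\bar x_J$.

In (3.2), each child is drawn from the true conditional law after $x_k$ and $\mu_k$ are fixed. Hence $(\xi^{[T]},x^1,\dots,x^T)$ has the law of a uniformly chosen path of a complete run.

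### 3.2 Convergence analysis

We first record a mirror descent estimate with varying weights.

**Lemma 5.** *After $n$ iterations of (3.2), for all $x\in X^t$,*
$$
\sum_{k=1}^n\Big[h(x_k)-h(x)+\mu_k\Big(\langle g_k,x_k-x\rangle-\frac{\|g_k\|_*^2}{2\tau}\Big)\Big]\le\tau\Omega_t^2\Big[\mu_0+\sum_{k=1}^n(\mu_k-\mu_{k-1})_+\Big].
$$

*Proof.* The optimality condition for $x_k$ gives the three-point inequality [3]
$$
h(x_k)-h(x)+\mu_{k-1}\langle g_{k-1},x_k-x\rangle\le\tau\mu_{k-1}[P_t(x_{k-1},x)-P_t(x_k,x)-P_t(x_{k-1},x_k)].
$$
We also have $\langle g,y-y'\rangle-\|g\|_*^2/(2\tau)\le\tau P_t(y,y')$. Multiply the latter by $\mu_{k-1}$ for $(g,y,y')=(g_{k-1},x_{k-1},x_k)$, $k=1,\dots,n$, and by $\mu_n$ for $(g_n,x_n,x)$. Now add all these inequalities. Since $g_0=0$, the left sides sum to the left side of the claim. The right sides sum to $\tau[\mu_0P_t(x_0,x)+\sum_{k=1}^n(\mu_k-\mu_{k-1})P_t(x_k,x)]$. ∎

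Fix a feasible policy $\pi$. For a call of Node, let $u^*$ and $x^*$ be the decisions of $\pi$ at stages $t-1$ and $t$ along the history of the call. Then $r(u^*,x^*)\in K$ a.s.

Define the cost $H$ of a call recursively. At stage $T$ it is $h(\bar x_J)$. At earlier stages it is the average of $C_k:=h(x_k)+H_k$, where $H_k$ is the cost of the $k$-th child call. Let $H^*$ and $C_k^*$ be the same quantities formed with the decisions of $\pi$. Put $\beta_t:=\frac\tau N\sum_{s=t}^T\Omega_s^2$.

**Lemma 6.** *Almost surely, every call $\mathrm{Node}(t,\xi^{[t]},u,\mu)$ satisfies*

$$
\frac{H-H^*}{\mu}+\frac S2+\frac{\|\bar\delta\|^2}{4}\le\langle B^\top\bar\delta,u^*-u\rangle+\beta_t. \tag{3.4}
$$

*Proof.* We use backward induction on $t$.

Let $t=T$. The function $\psi(x):=\frac12\|\delta(u,x)\|^2$ is convex, and its gradient $A^\top\delta(u,x)$ is $L^2$-Lipschitz. By (3.1), its linearization at the point where $d_j$ is computed is $l_j(x)=\langle d_j,r(u,x)\rangle-\frac12\|d_j\|^2$. Let $\Gamma_j=j(j+1)/2$, so that $\Gamma_j\alpha_j=j$ and $\Gamma_j\alpha_j^2\le2$. Smoothness and $l_j\le\psi$ give
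$$
\Gamma_j\psi(\bar x_j)\le\Gamma_{j-1}\psi(\bar x_{j-1})+j\,l_j(w_j)+2L^2P_T(w_{j-1},w_j).
$$
Put $\Psi:=h/\mu+\psi$. Convexity of $h$ and the three-point inequality for $w_j$ yield
$$
\Gamma_j\Psi(\bar x_j)\le\Gamma_{j-1}\Psi(\bar x_{j-1})+j\big[h(x^*)/\mu+l_j(x^*)\big]+2L^2\big[P_T(w_{j-1},x^*)-P_T(w_j,x^*)\big].
$$
Sum over $j$, and use Jensen's inequality and $2L^2/\Gamma_J\le\tau/N$. This gives
$$
\frac{H-H^*}\mu+\frac S2+\frac{\|\bar\delta\|^2}{2}\le\langle\bar\delta,r(u,x^*)\rangle+\beta_T .
$$
Now $r(u,x^*)=r(u^*,x^*)+B(u^*-u)$, and $\langle\bar\delta,r(u^*,x^*)\rangle\le0$ by (3.1). This proves (3.4) for $t=T$.

Let $t<T$. By (3.1),
$$
\|\delta_k\|^2\le\langle\delta_k,r(u,x_k)-r(u^*,x^*)\rangle=\langle A^\top\delta_k,x_k-x^*\rangle+\langle B^\top\delta_k,u^*-u\rangle .
$$
Add (3.4) for the $k$-th child call, and use $\|g_k\|_*^2/(2\tau)\le\frac14(\|\delta_k\|^2+\|\bar\delta_k\|^2)$. We obtain

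$$
\frac{C_k-C_k^*}{\mu_k}+\frac{s_k}2+\frac{\|\delta_k\|^2}4\le\frac{h(x_k)-h(x^*)}{\mu_k}+\langle g_k,x_k-x^*\rangle-\frac{\|g_k\|_*^2}{2\tau}+\langle B^\top\delta_k,u^*-u\rangle+\beta_{t+1}. \tag{3.5}
$$

Averaging over $k$ with $\mu_k\equiv\mu$, and applying Lemma 5 and Jensen's inequality, gives (3.4). ∎

It remains to analyze the first-stage loop. Let
$$
\Delta:=f^*-\sum_{t=1}^T\mathbb E\big[\min_{x\in X^t}h^t(x,c^t)\big],
$$
which is finite by (1.2).

**Theorem 7.** *The policy defined by Algorithm 2, with residuals $\delta^t:=\delta(x^{t-1},x^t)$, satisfies*
$$
\mathbb E\Big[\sum_{t=1}^Th^t(x^t,c^t)\Big]\le f^*+\epsilon,\qquad\sum_{t=1}^T\mathbb E\|\delta^t\|^2\le5\Theta\Big[\frac1{N-1}+\frac{\ln(2+\Delta/\epsilon)}{n}\Big].
$$

*Proof.* The policy has the law of a uniformly chosen path. Hence the two left sides equal $\frac1n\mathbb E\sum_kC_k$ and $\frac1n\mathbb E\sum_ks_k$, where the sums run over the first-stage iterations. Moreover, $\mathbb E[C_k^*]$ is the expected cost of $\pi$.

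Put $I:=\sum_{k=1}^n\mu_ks_k/(4\Theta)$. By (3.3),
$$
\sum_{k=1}^n(\mu_k-\mu_{k-1})_+\le I,\qquad\mu_{n+1}+\frac1N\sum_{k=1}^n\mu_k=\mu_1+I .
$$
Inequality (3.5) also holds at the first stage, with $B=0$. Multiplying it by $\mu_k$, summing, and using Lemma 5, we get
$$
\sum_{k=1}^n(C_k-C_k^*)+2\Theta I\le(\tau\Omega_1^2+N\beta_2)(\mu_1+I)=n\epsilon+\Theta I .
$$
Take expectations and let the cost of $\pi$ tend to $f^*$. This gives
$$
\frac1n\,\mathbb E\sum_{k=1}^nC_k+\frac\Theta n\,\mathbb E[I]\le f^*+\epsilon .
$$
Since $I\ge0$, the first claim follows. Since $\mathbb E[C_k]\ge f^*-\Delta$, we also get $\mathbb E[I]/\mu_1\le1+\Delta/\epsilon$. Hence $\mathbb E[\mu_{n+1}/\mu_1]\le2+\Delta/\epsilon$.

At stage $t$, every residual satisfies
$$
\|\delta(u,x)\|^2\le\|r(u,x)-r(u^*,x^*)\|^2\le4L^2(\Omega_t^2+\Omega_{t-1}^2),
$$
where $\Omega_0:=0$. Thus $s_k\le2\Theta$. For $a\in[0,\frac12]$,
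$$
\ln(1-\tfrac1N+a)\ge\ln(1-\tfrac1N)+\ln(1+a)\ge-\tfrac1{N-1}+\tfrac45a .
$$
Taking logarithms in (3.3) and summing therefore gives
$$
\frac1{5\Theta}\sum_{k=1}^ns_k\le\frac n{N-1}+\ln\frac{\mu_{n+1}}{\mu_1}.
$$
The second claim follows by Jensen's inequality. ∎

If $N-1\ge10\Theta/\gamma^2$ and $n\ge(N-1)\ln(2+\Delta/\epsilon)$, then $\sum_t\mathbb E\|\delta^t\|^2\le\gamma^2$. For fixed $T$, this requires $\mathcal O(\gamma^{-2(T-1)}\ln(2+\Delta/\epsilon))$ scenarios and $\mathcal O(\gamma^{-(2T-1)}\ln(2+\Delta/\epsilon))$ proximal steps. Only one path of the tree is held in memory. For $\gamma=\epsilon$, these are the counts of DSA up to the logarithm.

Suppose in addition that the stage problems have multipliers with $\sup_u\|y_*^t(u)\|\le Y_t(\xi^{[t]})$. By Lagrange duality, (2.9) then holds with $Y_t\|\delta^t\|$ as its last term. So the expected first-stage gap is at most $\epsilon+\gamma(\sum_{t\ge2}\mathbb EY_t^2)^{1/2}$, although no estimate of $Y_t$ enters the algorithm.

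## 4 Lower complexity bounds

The lower bounds of Shapiro [18] and Reaiche [12] concern SAA. To show that Theorem 3 is sharp, we need a bound for arbitrary methods under our feasibility criterion. We obtain one from Shamir's secret sharing scheme [17], applied recursively along the tree.

A method is given $X^t$, $h^t$, $K^t$ and $\xi^1$. It may call the simulator adaptively, finitely often, at any histories in the support. A call at a history of length $T-1$ reveals a *scenario*. We count only the scenarios revealed before $x^1$ is fixed. Later decisions may use full knowledge of the distribution.

**Theorem 8.** *Let $T\ge2$ and suppose $k:=\lfloor1/(64(T-1)^3\gamma^2)\rfloor\ge1$. Consider feasible problems (1.1) with Euclidean norms, polytopes $X^t$, $\Omega_t^2\le2$, $\|A^t\|,\|B^t\|\le1$, $K^t=\{0\}$ and $h^t=0$. Suppose that on each such problem a method yields decisions $x^t\in X^t$ whose residuals satisfy $\mathbb E\|\delta^t\|\le\gamma$ for all $t$.*

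*a) On some such problem, the method reveals at least $k^{T-1}$ scenarios with probability at least $1/4$.*

*b) Suppose that $x^1$ is computed from a conditional sampling tree with prescribed branching numbers $N_2,\dots,N_T$ that do not depend on the distribution. Then $N_t\ge k$ for every $t$.*

*Proof.* **The instances.** Let $d=4(T-1)k$, let $Q>d$ be prime, and let $\Lambda\ge1$ be an integer. Let $\mathcal G$ be the set of polynomials over $\mathbb F_Q$ of degree less than $k$. Write $e_\sigma$, $\sigma\in\mathbb F_Q$, for the unit vectors of $\mathbb R^Q$. Put $X^T=\{0\}$, and for $t<T$ put
$$
X^t=\operatorname{conv}\big\{(e_{g(0)},\,d^{-1/2}e_{g(1)},\dots,d^{-1/2}e_{g(d)}):\ g\in\mathcal G\big\}.
$$
With $\omega_t=\frac12\|\cdot\|^2$ we have $\Omega_t^2\le2$. Write $x^t=(s^t,w^t_1,\dots,w^t_d)$.

At each stage $t\ge2$, an independent pair $(i_t,\ell_t)$ is drawn uniformly from $\{1,\dots,d\}\times\{1,\dots,\Lambda\}$. The label $\ell_t$ is recorded in $c^t$. A *node* is a sequence of such pairs.

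A random instance assigns a secret $\sigma_\nu\in\mathbb F_Q$ to each node $\nu$. The root secret $\sigma_\emptyset$ is uniform. Each node $\nu$ of a stage $t<T$ draws $g_\nu$ uniformly from $\{g\in\mathcal G:g(0)=\sigma_\nu\}$, and its child $(\nu,(i,\ell))$ receives the secret $g_\nu(i)$.

Let $\nu_t$ be the realized node at stage $t$, and put $s^T:=e_{\sigma_{\nu_T}}$. This vector is part of the data $b^T$. There is no first-stage constraint, and the other constraints are
$$
\delta^t=d^{-1/2}s^t-w^{t-1}_{i_t}=0,\qquad t=2,\dots,T.
$$
Choosing at each stage $t<T$ the vertex that corresponds to $g_{\nu_t}$ is a feasible policy.

**A nearly feasible policy must find the root secret.** For $g\in\mathcal G$ and $(s,w_1,\dots,w_d)\in X^1$,
$$
\frac1d\sum_{i=1}^d\sqrt d\,\langle w_i,e_{g(i)}\rangle\le\langle s,e_{g(0)}\rangle+\frac kd .
$$
By linearity it is enough to check this at the vertices. There it holds because distinct polynomials in $\mathcal G$ agree at fewer than $k$ points.

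Let $a_t:=\mathbb E\langle s^t,e_{\sigma_{\nu_t}}\rangle$, where we also average over the instance. We have $\sigma_{\nu_t}=g_{\nu_{t-1}}(i_t)$, and $i_t$ is independent of $(x^{t-1},g_{\nu_{t-1}})$. Hence
$$
a_t\le a_{t-1}+\frac kd+\sqrt d\,\gamma\le a_{t-1}+\frac1{2(T-1)} .
$$
Since $a_T=1$, it follows that $a_1\ge\frac12$.

**A thin tree does not reveal the root secret.** Given a set $E$ of leaves, call a leaf *full* if it belongs to $E$. Call any other node *full* if at least $k$ of its children are full. We claim that if $\nu$ is not full, then the conditional law, given $\sigma_\nu$, of the secrets of the leaves of $E$ below $\nu$ does not depend on $\sigma_\nu$.

This is trivial for a leaf. For any other node, the subtrees of the children are independent given $g_\nu$. By induction, the children that are not full contribute laws that do not depend on $g_\nu$. The full children depend on $g_\nu$ only through its values at no more than $k-1$ nonzero points. By interpolation, these values are jointly uniform whatever $g_\nu(0)$ is. This proves the claim.

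Now fix the internal randomness of the method and the pairs $(i,\ell)$ returned by the simulator. The method becomes a decision tree that reads leaf secrets. Each of its outcomes is the event that the secrets on a certain set $E$ take certain values. If this $E$ does not make the root full, then $\sigma_\emptyset$ is uniform given the outcome. Since $s^1$ is a probability vector determined by the outcome,
$$
\tfrac12\le a_1\le\mathbb P(\text{the root is full})+1/Q .
$$
As $Q\ge5$, there is an instance on which the root is full with probability at least $1/4$. A full root requires at least $k^{T-1}$ leaves, which proves a).

For b), let $M$ be the number of nodes of the prescribed tree, and take $\Lambda>2M^2$. With probability greater than $3/4$, all sampled labels are distinct. On that event each node of stage $t-1$ has at most $N_t$ sampled children, so $N_t<k$ would prevent the root from being full. This contradicts the previous paragraph. ∎

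By (2.1), Theorems 3 and 8 show that for fixed $T$ and bounded $\Omega_t$ and $\|B^t\|$, the dimension-free scenario complexity is of order exactly $\gamma^{-2(T-1)}$. This is so whether one demands a cost of at most $f^*$ or makes no demand on the cost at all. Part b) shows that additional samples at one stage cannot make up for thin branching at another.

The proof is unchanged if $h^t(x,c)=\|x\|^2$. So under (1.2) alone, strong convexity of the costs does not give the improvement obtained in [8, Section 3].

## 5 Conclusion

We have shown that the scenario complexity of convex multi-stage stochastic optimization, measured by expected cost and constraint residuals, is governed by feasibility alone. One budget constraint on the scenario tree gives a policy of expected cost at most $f^*$, with a state mismatch of the optimal order $1/\sqrt N$. No recourse, duality, Lipschitz or variance assumption is needed. A penalized version of DSA attains the same order of scenarios in one pass, up to a factor logarithmic in the optimality tolerance.

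Some questions remain open. Our guarantees hold in expectation, and our upper and lower bounds on the branching differ by a factor polynomial in $T$. We do not know whether a method with memory linear in $T$ can avoid the logarithm in Theorem 7. Finally, Markov's inequality turns (2.8) into $\mathbb P(\|u^t-x^{t-1}\|>\gamma)\le\alpha$ at the price of a factor $\alpha^{-(T-1)}$ in the number of scenarios. It would be interesting to know whether adaptive branching can reduce this factor to about $\alpha^{-1}$.
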